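# Noisy Label Learning with Annotator-Specific Outliers: When Single Annotations Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Confusion matrix models of label noise fail on samples whose annotation errors depend on the instance. Nguyen, Ibrahim and Fu treated such samples as outliers and showed that a crowd can expose them. Their guarantee needs most items to be outlier-free for every annotator. With a constant fraction of outliers, it also needs many labels from the same annotator on the same item. We replace both requirements by assumptions on where the outliers occur. Each annotator labels an item at most once and has a private region of difficult samples, on which the label distribution is arbitrary. Every item may be difficult for someone.

Suppose that each item is difficult for at most a fraction $\alpha$ of the crowd, that each region holds at most a fraction $\beta$ of the items, and that the regions come from a known class of VC dimension $d\ge4$. Assume well-conditioned confusion matrices, sufficiently spread class posteriors and a positive fraction of anchor points. We prove that the items' posteriors and the confusion matrices are consistently learnable, as the labels per item and per annotator grow, if and only if $d<\infty$, $\max(\alpha,\beta)<1/2$ and $\min(\alpha,\beta)<1/4$. In this range, the minimax squared error from $S$ labels on $N$ items by $M$ annotators is $(N+Md)/S$, up to logarithms. If only a covering dimension $d\ge2$ of the regions is known and $N\ge M$, the minimax error with $r$ labels per item is $r^{-1/d}$, up to logarithms. For a fixed number of classes and fixed model constants, a polynomial-time algorithm then attains $O((\log N/r)^{1/(d+4)})$.

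## 1 Introduction

A standard way to learn from noisy labels is to assign each annotator a confusion matrix and to identify these matrices jointly with the ground-truth classifier [2–4]. The theory mostly assumes that an annotator treats all samples of a class alike. Real annotators have blind spots: one fails on dark images, another on unfamiliar breeds.

Nguyen, Ibrahim and Fu [1] modeled such samples as outliers and separated them using a low-dimensional subspace created by the crowd. Two restrictions remain in their analysis. First, an item is discarded if it is an outlier for *any* annotator, and at most half of the items may be discarded. If annotators have different blind spots, enlarging the crowd eventually violates this condition. Second, every outlier vector is estimated. With a constant fraction of outliers, the bound in [1, Lemma 3.1] is informative only if each annotator gives many independent labels to each item. The authors left open the case of pervasive outliers. They also asked whether outlier structure could be learned, so that difficult samples are recognized before annotation.

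**Contributions.** We determine when annotator-specific outliers can be overcome without repeated labels. Their *locations* must have bounded complexity, while their *values* need no model. All results assume uniformly sampled annotations and the nondegeneracy conditions of Assumption 2.1.

*(i) A Sharp Characterization.* For a region class of VC dimension at least four, consistent learning is possible exactly when that dimension is finite, both outlier budgets are below $1/2$, and one of them is below $1/4$. The outliers need not be separated from the nominal subspace, and the posteriors are recovered on the difficult items too.

*(ii) Minimax Rates and Prediction of Difficult Samples.* In this range, a one-stage criterion is minimax optimal up to logarithms. For a parametric classifier and sufficiently many labels per annotator, one label per item is enough. If difficulty lowers an annotator's agreement with their nominal answers by a margin, the difficult regions are also learned.

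*(iii) Unknown Regions.* Suppose that the learner has no features and knows only the covering dimension $d\ge2$ of the regions. With at least as many items as annotators, error $\epsilon$ then requires about $\epsilon^{-d}$ labels per item, and this many suffice. For fixed model constants, about $\epsilon^{-(d+4)}\log N$ labels per item suffice in polynomial time.

**Notation.** $\Delta_K$ is the probability simplex and $\bar e_k$ is its $k$th vertex. Stochastic matrices have columns in $\Delta_K$. Vector norms are Euclidean, and $\circ$ is the entrywise product. A *cell* is an annotator–item pair $(m,n)$.

## 2 Problem Statement

**The Confusion Model and Learning Goal.** There are $N$ items, $M$ annotators and $K\ge2$ classes. Item $n$ has the ground-truth posterior $f_n^\natural\in\Delta_K$, and annotator $m$ has the stochastic confusion matrix $A_m^\natural$. As in [1], labels are generated independently by

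$$\hat y_{mn}\sim\mathsf{categorical}(g_{mn}),\qquad g_{mn}=A_m^\natural f_n^\natural+e_{mn}\in\Delta_K. \tag{1}$$

We identify labels with their one-hot encodings. Each cell belongs to the observed set $\mathcal S$ independently with probability $p$, and an observed cell has *one* label. We write $S=pMN$ for the expected number of labels and $r=pM$ for the expected number per item. The error of an estimate is

$$\mathrm{Err}=\min_{\Pi}\Big\{\frac1N\sum_n\|\hat f_n-\Pi^\top f_n^\natural\|^2+\frac1M\sum_m\|\hat A_m-A_m^\natural\Pi\|_F^2\Big\},$$

where $\Pi$ ranges over permutation matrices. The classifier is *unrestricted* if the entries of $F^\natural=(f_n^\natural)_n$ are free, as for a universal approximator.

**Annotator-Specific Outliers.** An unknown pattern $Z^\natural\in\{0,1\}^{M\times N}$ marks the difficult cells. We have $e_{mn}=0$ if $Z^\natural_{mn}=0$. The other $e_{mn}$ are arbitrary fixed vectors and may be coordinated across annotators. Given $\alpha,\beta\in(0,1)$, a pattern is *admissible* if every column has at most $\alpha M$ ones and every row has at most $\beta N$ ones. We assume that $Z^\natural$ is admissible. All $N$ items may still be outliers in the sense of [1].

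**Assumption 2.1 (Nondegeneracy).** For constants $\sigma,\gamma,\lambda,\pi\in(0,1]$:

a. $\sigma_{\min}(A_m^\natural)\ge\sigma$ for all $m$.

b. $\frac1N\sum_{n\in\mathcal J}f_n^\natural f_n^{\natural\top}\succeq\lambda I_K$ whenever $|\mathcal J|\ge\gamma N$.

c. For each class $k$, at least $\pi N$ items are anchor points, i.e., $f_n^\natural=\bar e_k$.

Part b is a quantitative version of the rank condition in [1, Theorem 3.5]. Part c resolves the usual factorization ambiguity.

The learner knows $K,\alpha,\beta,\sigma,\gamma,\lambda,\pi$. Positive constants $C,c,N_0$ depend only on these, unless stated otherwise. All lower bounds assume that $\sigma,\lambda,\pi$ are *small*, meaning below positive thresholds that depend only on $K$ and $\gamma$. This keeps the model class from being empty or trivial.

**Challenge of Single Annotations.** The budgets alone do not allow consistent learning.

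**Fact 2.2.** *Let $\sigma,\lambda,\pi$ be small and $N\ge N_0$. If the classifier is unrestricted and $Z^\natural$ is only known to be admissible, every estimator has worst-case expected error at least $c$, for all $M$ and $p$.*

Randomly scattered outliers can imitate a shift of $f_n^\natural$; see Appendix D. A similar floor occurs in robust matrix completion [8].

**Regions of Difficult Samples.** Item $n$ has a descriptor $x_n\in\mathcal X$, and different items may share a descriptor. Let $\mathcal H$ be a class of subsets of $\mathcal X$ containing $\emptyset$. We assume that $Z^\natural_{mn}=\mathbb 1[x_n\in B_m]$ for unknown regions $B_m\in\mathcal H$.

**Definition 2.3.** A family of subsets of $[N]$ has *covering dimension at most $d$* if, for every $\epsilon\in(0,1]$, it is covered by at most $(30/\epsilon)^d$ Hamming balls of radius $\epsilon N$.

Haussler's theorem [13] bounds this covering number by $e(d+1)(2e/\epsilon)^d$ for a family of VC dimension at most $d$. Hence, for $d\ge1$, such a family has covering dimension at most $d$.

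We study two minimax values of $\mathbb E\,\mathrm{Err}$, both for an unrestricted classifier. In $\mathcal R_{\mathcal H}$, the learner knows $\mathcal H$ and the descriptors, and the descriptors are chosen in the worst way. In $\mathcal R_d$, the learner sees only the labels and knows that the rows of $Z^\natural$ have covering dimension at most $d$.

## 3 Proposed Approach

**Intuition: Comparing Explanations on Common Ground.** An *explanation* is a triple $\theta=(A,F,Z)$ of confusion matrices, posteriors and an outlier pattern. It predicts $P_{mn}=A_mf_n$ wherever $Z_{mn}=0$. Simply minimizing a loss over these cells would reward the removal of nominal cells with high label entropy. Instead, we compare two explanations only on the cells that *both* declare nominal. Any comparison involving the truth then contains no outlier label. The crowd makes this common ground large and connected enough to determine the whole model.

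**Proposed Identification Criterion & Analysis.** For two explanations, let $U=\{(m,n):Z_{mn}=Z'_{mn}=0\}$ and define

$$\mathsf L(\theta,\theta')=\frac1S\sum_{U\cap\mathcal S}\big(\|\hat y_{mn}-P_{mn}\|^2-\|\hat y_{mn}-P'_{mn}\|^2\big),\qquad \mathsf D(\theta,\theta')=\frac1{MN}\sum_U\|P_{mn}-P'_{mn}\|^2 .$$

Let $\Theta$ consist of the explanations that satisfy all assumptions known to the learner. Let $\Theta_\epsilon\subseteq\Theta$ be a smallest $\sqrt\epsilon$-net in the metric

$$\varrho(\theta,\theta')^2=\frac1M\sum_m\|A_m-A_m'\|_F^2+\frac1N\sum_n\|f_n-f_n'\|^2+\frac{\|Z-Z'\|_F^2}{MN}.$$

Our criterion is

$$\hat\theta\in\arg\min_{\theta\in\Theta_\epsilon}\ \max_{\theta'\in\Theta_\epsilon}\ \mathsf L(\theta,\theta'). \tag{2}$$

**Lemma 3.1.** *With probability at least $1-\delta$,*
$$\mathsf D(\hat\theta,\theta^\natural)\le C\Big(\epsilon+\frac{\log(|\Theta_\epsilon|/\delta)}S\Big).$$

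The proof is in Appendix A. To pass from $\mathsf D$ to $\mathrm{Err}$, we use the budget condition

$$\max(\alpha,\beta)<\tfrac12,\qquad\min(\alpha,\beta)<\tfrac14, \tag{3}$$

and we require Assumption 2.1.b at a level

$$\gamma\le\max\big\{1-4\beta,\ \min(\tfrac14-\alpha,\tfrac12-\beta)\big\}. \tag{4}$$

The right side of (4) is positive under (3). For example, a deterministic classifier qualifies when each class holds a fraction of the items bounded away from below by a constant larger than $4\beta$. Define the *anchor defect*

$$\Psi(F)=\max_k\ \min_{|\mathcal J|\ge\pi N}\ \frac1N\sum_{n\in\mathcal J}\|f_n-\bar e_k\|^2,$$

which vanishes on $\Theta$.

**Lemma 3.2.** *Assume (3) and (4). Let $\theta'$ be any explanation with admissible $Z'$ and $\sigma_{\min}(A_m')\ge\sigma/2$ for all $m$. Then its error is at most $C(\mathsf D(\theta',\theta^\natural)+\Psi(F'))$.*

The proof is in Appendix B. The following theorem shows that the resulting conditions are exact.

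**Theorem 3.3 (Characterization).** *Let $\mathcal H$ have VC dimension at least $4$, possibly infinite.*

*(a) If the VC dimension is finite and (3) holds, then $\mathcal R_{\mathcal H}\to0$ as $\min(pM,pN)\to\infty$, for every $\gamma$ satisfying (4) and all $\sigma,\lambda,\pi$.*

*(b) Otherwise, for every $\gamma$ and all small $\sigma,\lambda,\pi$, we have $\mathcal R_{\mathcal H}\ge c$ along a sequence with $M=N\to\infty$ and $p=1$.*

For the rates, we also allow a restricted classifier. Suppose that $F^\natural$ lies in a known set $\mathcal F$. Let $\mathfrak h(\epsilon)$ be the logarithm of the number of balls $\{F:\frac1N\sum_n\|f_n-f_n'\|^2\le\epsilon\}$ needed to cover $\mathcal F$.

**Theorem 3.4 (Minimax Rate).** *Assume (3) and (4).*

*(a) Suppose that $\mathcal H$, restricted to the items, has covering dimension at most $d$, where $d\ge1$. For $\epsilon\in(0,1]$, criterion (2) over $\Theta_{12\epsilon}$ satisfies, with probability at least $1-\delta$,*
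$$\mathrm{Err}\le C\Big(\epsilon+\frac{\mathfrak h(\epsilon)+Md\log(e/\epsilon)+\log(1/\delta)}S\Big).$$

*(b) Let $\mathcal H$ have finite VC dimension $d\ge2$, and put $\zeta=\min\{1,(N+Md)/S\}$. For small $\sigma,\lambda,\pi$ and $N\ge N_0$,*
$$\frac{c\,\zeta}{\log^2(2M)}\le\mathcal R_{\mathcal H}\le C\zeta\log(e/\zeta).$$

Arbitrary behavior on a constant fraction of the cells thus costs only about $d$ parameters per annotator. If $\mathfrak h(\epsilon)\le W\log(e/\epsilon)$, the error is $\tilde O((W+Md)/S)$. This applies even when items receive one label on average.

We next predict difficult samples. A lower bound on $\|e_{mn}\|$ would not be enough: perturbations with independent symmetric signs leave the law of single labels unchanged. We therefore assume that difficulty makes an annotator less likely to agree with an independent nominal answer. For some $\kappa\in(0,1]$,

$$\langle P^\natural_{mn},e_{mn}\rangle\le-\kappa\quad\text{whenever }x_n\in B_m. \tag{5}$$

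Uniform guessing satisfies (5) when $\|P^\natural_{mn}\|^2\ge1/K+\kappa$. Using the estimate of Theorem 3.4(a), choose

$$\hat B_m\in\arg\max_{B\in\mathcal H}\sum_{n:\,(m,n)\in\mathcal S,\ x_n\in B}\Big(\langle\hat P_{mn},\hat P_{mn}-\hat y_{mn}\rangle-\frac\kappa2\Big).$$

**Theorem 3.5 (Predicting Difficult Samples).** *Assume (3)–(5), and let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Put $\eta=\epsilon+(\mathfrak h(\epsilon)+Md\log(eN/\epsilon)+\log(1/\delta))/S$. With probability at least $1-\delta$,*
$$\frac1{MN}\sum_{m,n}\mathbb 1[x_n\in\hat B_m\triangle B_m]\le C\eta/\kappa^2 .$$
*Suppose also that the descriptors are i.i.d. from $\mathcal D$. Outside an event of probability $2\delta$, whenever the drawn items satisfy the assumptions,*
$$\frac1M\sum_m\mathcal D(\hat B_m\triangle B_m)\le C\eta/\kappa^2+C\log(1/\delta)/N .$$

The regions $\hat B_m$ therefore predict which annotators will find a new, unlabeled sample difficult. Next, we ask what is lost when no region class is available.

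**Theorem 3.6 (Unknown Regions).** *Assume (3), (4), $d\ge2$, $r\ge2$ and $N\ge\max(M,N_0)$. For small $\sigma,\lambda,\pi$, with constants also depending on $d$,*
$$\frac{c\,r^{-1/d}}{\log^2r}\le\mathcal R_d\le C\,r^{-1/d}\log r .$$

When $N\ge Md$, knowing the region class thus reduces the number of labels per item needed for error $\epsilon$ from about $\epsilon^{-d}$ to about $\epsilon^{-1}$. The upper bounds in Theorems 3.3, 3.4 and 3.6 are proved in Appendix C, and the lower bounds in Appendix D. Theorem 3.5 is proved in Appendix E.

**Implementation.** Criterion (2) searches an exponentially large set. A two-stage method avoids this. The first stage repeatedly corrects a prediction matrix $X$ by a truncated SVD. It stops when both the residual and its entrywise product with $X$ are nearly orthogonal to all low-rank matrices. This forces $X$ to be accurate on the nominal cells, although these cells are never located. The second stage factors the denoised matrix by trimmed least squares.

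**Theorem 3.7 (Polynomial Time).** *Fix $K,d,\alpha,\beta,\sigma,\gamma,\lambda,\pi$ with $d\ge1$, (3) and (4), and let $N\ge\max(M,3)$. Suppose that the rows of $Z^\natural$ have covering dimension at most $d$. There is a randomized algorithm that sees only the labels, uses polynomially many arithmetic operations and SVDs, and achieves*
$$\mathbb E\,\mathrm{Err}\le C\Big(\frac{\log N}r\Big)^{1/(d+4)},$$
*where $C$ also depends on $d$.*

The algorithm and its analysis are in Appendix F.

## 4 Related Works

The closest work is [1], from which we take model (1) and the view of instance-dependent noise as outliers. That work allows items on which the whole crowd fails, whereas we allow all items to be outliers for a minority. Other identification results use three conditionally independent labels to recover the noise law at a given feature value [5, 6], or parameterize that law [7]. We do not estimate it. Difficulty prediction for task routing was studied empirically in [12].

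Robust PCA [9] treats cellwise corruption of noiseless entries, and its noisy counterpart retains an error term due to corruption [8]. Adversarial crowdsourcing [10] and learning from untrusted batches [11] let entire annotators or batches be corrupted while others remain clean. Here no annotator need be clean. To our knowledge, the characterization and the rates above are new.

Several proof ideas are borrowed. Criterion (2) belongs to the family of estimators built from pairwise tests [14, 15]. That one can compete on all regions of a family at a cost logarithmic in its size is known from specialist and multi-group learning [16, 17], and Lemma 3.1 is a result of this kind. Our denoiser is a degree-two multicalibration scheme [18, 19] with an SVD as its auditor. The factorization stage combines least trimmed squares [20] with exhaustive sampling [21]. The lower bounds use moment-matching priors [22].

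## 5 Conclusion

We studied crowds in which each annotator behaves arbitrarily on a private region and labels each item at most once. Under nondegeneracy conditions, learnability is governed by the VC dimension of the regions and by two sharp budget thresholds. We obtained the minimax rates, up to logarithms, with and without knowledge of the region class.

**Limitations.** We assume uniform sampling, invertible confusion matrices and a positive fraction of anchor points. The lower bound in Theorem 3.6 concerns covering dimension, and the smaller class of patterns with VC dimension $d$ may admit a better exponent. Our polynomial-time algorithm does not reach the minimax exponent. The degree of its running time grows with $K$ and as the budgets approach $1/2$, so it is not yet practical. We report no experiments.

---

# Supplementary Material

Two facts are used throughout. Stochastic matrices have squared operator norm at most $K$, so every estimate satisfies

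$$\frac1{MN}\sum_{m,n}\|\hat P_{mn}-P^\natural_{mn}\|^2\le2K\,\mathrm{Err},\qquad\mathrm{Err}\le2K+2. \tag{6}$$

Second, consider a sum of independent centered variables bounded by $b$, with total variance at most $V$. By Bernstein's inequality, it exceeds $\sqrt{2Vu}+2bu/3$ with probability at most $e^{-u}$.

## A Proof of Lemma 3.1

Fix $\theta^0\in\Theta_\epsilon$ with $\varrho(\theta^0,\theta^\natural)^2\le\epsilon$. The patterns $Z^0$ and $Z^\natural$ differ on at most $\epsilon MN$ cells. By (6),

$$\frac1{MN}\sum_{Z^0_{mn}=0}\|g_{mn}-P^0_{mn}\|^2\le\epsilon':=(2K+2)\epsilon .$$

Fix $\theta\in\Theta_\epsilon$ and write $\mathsf D=\mathsf D(\theta,\theta^0)$. At an observed cell, the difference $\|\hat y-P\|^2-\|\hat y-P^0\|^2$ has mean

$$\|P-P^0\|^2-2\langle g-P^0,P-P^0\rangle\ge\tfrac12\|P-P^0\|^2-2\|g-P^0\|^2 .$$

Its absolute value is at most $\min\{2,2\sqrt2\|P-P^0\|\}$. Thus $S\,\mathsf L(\theta,\theta^0)$ is a sum of independent terms with total variance at most $8S\mathsf D$. Put $u=\log(|\Theta_\epsilon|/\delta)$. With probability at least $1-\delta$, all $\theta\in\Theta_\epsilon$ satisfy

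$$\mathsf L(\theta,\theta^0)\ge\frac{\mathsf D}2-2\epsilon'-4\sqrt{\frac{\mathsf Du}S}-\frac{3u}S\ge\frac{\mathsf D}4-2\epsilon'-\frac{19u}S .$$

Since $\mathsf L$ is antisymmetric, $\max_\theta\mathsf L(\theta^0,\theta)\le2\epsilon'+19u/S$. By (2), the same bound holds for $\mathsf L(\hat\theta,\theta^0)$. Hence $\mathsf D(\hat\theta,\theta^0)\le16\epsilon'+152u/S$. Finally, splitting the cells according to $Z^0$ gives

$$\mathsf D(\hat\theta,\theta^\natural)\le2\mathsf D(\hat\theta,\theta^0)+(4K+2)\epsilon. \qquad∎$$

## B Proof of Lemma 3.2

We omit the superscript $\natural$. Let $U$ be the set of cells nominal in both explanations, with rows $U_m$. Each row of $U$ has at least $(1-2\beta)N\ge\gamma N$ cells, and each column has at least $(1-2\alpha)M$. Define

$$Q_m=(A_m')^{-1}A_m,\qquad\rho_m=\frac1N\sum_{n\in U_m}\|Q_mf_n-f_n'\|^2,\qquad\rho=\frac1M\sum_m\rho_m\le\frac{4\mathsf D}{\sigma^2}.$$

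If $|U_m\cap U_{m'}|\ge\gamma N$, Assumption 2.1.b gives

$$\lambda\|Q_m-Q_{m'}\|_F^2\le2\rho_m+2\rho_{m'}. \tag{7}$$

**Step 1: A reference annotator.** We find $m_0$ and $\mathcal G\subseteq[M]$ with three properties:

- $\rho_{m_0}\le3\rho$;
- $|U_m\cap U_{m_0}|\ge\gamma N$ for all $m\in\mathcal G$;
- every item lies in $U_m$ for at least $cM$ members $m\in\mathcal G$.

If $\gamma\le1-4\beta$, take $\mathcal G=[M]$ and let $m_0$ minimize $\rho_m$.

Otherwise (4) gives $\gamma\le1/4-\alpha$, so each column of $U$ has at least $(1/2+2\gamma)M$ cells. At least a third of the rows then satisfy $|U_m|\ge N/4$. Choose $m_0$ among them with $\rho_{m_0}\le3\rho$. Counting by columns,

$$\frac1M\sum_m\frac{|U_m\cap U_{m_0}|}{|U_{m_0}|}\ge\frac12+2\gamma .$$

Let $\mathcal G$ contain the $m$ for which the ratio is at least $4\gamma$. These satisfy $|U_m\cap U_{m_0}|\ge\gamma N$. With $x=|\mathcal G|/M$, we have $x+4\gamma(1-x)\ge1/2+2\gamma$. Since $\gamma<1/4$, this gives $x\ge1/2$. Each column of $U$ therefore meets $\mathcal G$ in at least $2\gamma M$ cells.

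**Step 2: A common linear map.** Put $Q=Q_{m_0}$. For $m\in\mathcal G$ and $n\in U_m$,

$$\|f_n'-Qf_n\|^2\le2\|f_n'-Q_mf_n\|^2+2\|Q_m-Q\|_F^2 .$$

Summing over these cells and using (7) and Step 1 yields

$$\xi^2:=\frac1N\sum_n\|f_n'-Qf_n\|^2\le C\rho .$$

Assumption 2.1.b, applied to $U_m$, now gives $\lambda\|Q_m-Q\|_F^2\le2\rho_m+2\xi^2$ for *every* $m$.

**Step 3: The map is nearly a permutation.** For each $k$, some anchor $n$ of class $k$ satisfies $\|f_n'-Q\bar e_k\|^2\le\xi^2/\pi$. Hence $\|Q-\bar Q\|_F\le C\xi$ for a stochastic matrix $\bar Q$.

By the definition of $\Psi(F')$, for each $k$ some item satisfies $\|Qf_n-\bar e_k\|^2\le2(\xi^2+\Psi(F'))/\pi$. Thus $[\bar Qf_n]_k\ge1-\xi'$, where $\xi'=C\sqrt{\xi^2+\Psi(F')}$. As $f_n\in\Delta_K$, every row of $\bar Q$ has an entry of at least $1-\xi'$.

If $\xi'\ge1/2$, the lemma follows from $\mathrm{Err}\le2K+2$. Otherwise these entries lie in distinct columns, so $\|Q-\Pi^\top\|_F\le C\xi'$ for a permutation $\Pi$. Since $A_m=A_m'Q_m$, we have $\|A_m'-A_m\Pi\|_F\le\sqrt K\|\Pi^\top-Q_m\|_F$. Together with Step 2, this bounds both terms of the error by $C(\rho+\Psi(F'))$. ∎

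## C Upper Bounds in Theorems 3.3, 3.4 and 3.6

Cover each of the three components of $\theta$ to squared accuracy $\epsilon$. Choosing one member of $\Theta$ from each nonempty product of balls gives a $\sqrt{12\epsilon}$-net. Its log-size is at most the sum of the three entropies. The confusion matrices contribute $CM\log(e/\epsilon)$, and unrestricted posteriors contribute $CN\log(e/\epsilon)$. Bounds in expectation follow by integrating the tail in Lemma 3.1.

**Known regions.** Each row of $Z$ is within $\epsilon N$ of one of at most $(30/\epsilon)^d$ known centers. Thus

$$\log|\Theta_{12\epsilon}|\le\mathfrak h(\epsilon)+CMd\log(e/\epsilon).$$

Lemmas 3.1 and 3.2 prove Theorem 3.4(a). Taking $\epsilon=\zeta$ proves the upper bound in Theorem 3.4(b), which is trivial if $\zeta=1$. Since $(N+Md)/S=1/(pM)+d/(pN)$, Theorem 3.3(a) follows.

**Unknown regions.** Now the centers must be encoded too. Let $\epsilon=2^{-j}$ be the largest such power not exceeding $r^{-1/d}$. Then $j\ge1$ and $\epsilon N\ge1/2$.

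For $1\le i\le j$, cover the rows of $Z$ at radius $2^{-i}N$ by a list of $\lfloor(30\cdot2^i)^d\rfloor$ centers. We allow repetitions and take each center within that radius of some row. At level zero, use the empty set. Each level-$i$ center is within $3\cdot2^{-i}N$ of a center at level $i-1$.

For $x\le1$, at most $(e/x)^{xN}$ subsets of $[N]$ have size at most $xN$. Specifying a center by its parent and their difference therefore costs at most $Ci2^{-i}N$ in log-size. Assigning the rows to level-$j$ centers costs $CMj$. As $d\ge2$ and $M\le N$,

$$\log|\Theta_{12\epsilon}|\le CN\sum_{i\le j}i\,2^{i(d-1)}+CNj\le CNj\epsilon^{1-d}.$$

Since $S=rN$, the two lemmas give $\mathcal R_d\le C(\epsilon+j\epsilon^{1-d}/r)\le Cr^{-1/d}\log r$. ∎

## D Lower Bounds

By projection, we may assume that estimators output stochastic matrices and probability vectors. Put $\beta'=\min(\beta,1/2)$ and $v=\bar e_1-\bar e_2$.

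### D.1 A base configuration

Let $J=\lceil8K/\gamma\rceil$. Choose $J$ *types* in $\Delta_K$ such that any $K$ are linearly independent. The first $K$ are the vertices, and the others are strictly positive. For $N\ge J$, assign the types cyclically to obtain $F^0$. Each type occurs between $N/(2J)$ and $2N/J$ times, and at least half of the items are not anchors.

Consider any set of at least $\gamma N/2$ items. Types with fewer than $\gamma N/(4J)$ members in the set account for fewer than $\gamma N/4$ of its items. So at least $K$ types have at least $\gamma N/(4J)$ members each. The set thus contains that many disjoint $K$-tuples of distinct types. Each tuple has smallest singular value bounded below in terms of $K$ and $\gamma$.

Hence $F^0$ satisfies Assumption 2.1.b, even at level $\gamma/2$, and Assumption 2.1.c for small $\lambda,\pi$. Fix $c_0\le1/8$, smaller than every entry of a non-anchor type, such that this remains true after each non-anchor item is shifted by its own $\tau v$ with $|\tau|\le c_0$.

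### D.2 Hiding a shift among outliers

Partition the annotators into $a\le M$ teams of size at most $\lceil M/a\rceil$. Choose $L\ge1$ disjoint blocks of $b\ge1$ non-anchor items, with $bL\le\beta'N$. Put

$$s=b\lceil M/a\rceil,\qquad q=\min\{s,\lceil\log_2(4a)\rceil\}.$$

**Lemma D.1.** *Over models whose admissible pattern is a union of team–block rectangles, the minimax expected error is at least*
$$c\,\frac{bL}N\cdot\frac1{q^2\max(1,ps)} .$$

**Proof.** Let $w=c_0/\sqrt{\max(1,ps)}$ and $h=\alpha w/(16q)$. For a polynomial $\phi$ of degree at most $q$, Bernstein's polynomial inequality states that $|\phi'(t)|\le q(w^2-t^2)^{-1/2}\sup_{[-w,w]}|\phi|$. Hence

$$|\phi(h)-\phi(-h)|\le\frac\alpha4\sup_{[-w,w]}|\phi| .$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu_+-\nu_-$ on $[-w,w]$ of norm at most $\alpha/4$. Taking $\phi=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $\mu_0\le\alpha/8$. The probability measures

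$$\mu_+=\frac{\delta_h+\nu_-}{1+\mu_0},\qquad\mu_-=\frac{\delta_{-h}+\nu_+}{1+\mu_0}$$

then have the same first $q$ moments.

*The prior.* Set $A^\natural_m=I_K$. Independently for each block, draw a fair sign $\omega$ and set $f_n^\natural=f_n^0+\omega hv$ on that block. Each team independently draws $\tau\sim\mu_\omega$ and uses $g_{mn}=f_n^0+\tau v$ on its rectangle. The rectangle is marked as an outlier if $\tau\ne\omega h$. Outside the blocks, $g_{mn}=f_n^\natural=f_n^0$.

If more than $\alpha M$ annotators are marked on a block, reset all its values of $\tau$ to $\omega h$. By Markov's inequality, a reset has probability at most $1/8$. Every resulting model is admissible and satisfies Assumption 2.1.

*Indistinguishability.* First ignore resets. Relative to $\tau=0$, the likelihood ratio of a rectangle is $\prod(1+\tau\chi_{mn})$. Here $\chi_{mn}=\langle v,\hat y_{mn}\rangle/\langle f_n^0,\hat y_{mn}\rangle$ on observed cells, and $\chi_{mn}=0$ otherwise. Under $\tau=0$, these variables are independent and centered, with variance at most $2p/c_0$.

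The coefficient of $\tau^j$ is the $j$th elementary symmetric polynomial in the $\chi_{mn}$, so its $L_2$ norm is at most $(2ps/c_0)^{j/2}$. The two mixtures are therefore at total variation distance at most

$$\sum_{q<j\le s}w^j(2ps/c_0)^{j/2}\le\sum_{q<j\le s}2^{-j}\le\frac1{4a}.$$

Summing over the teams and restoring the resets, the two laws of a block's data are at distance at most $1/4+2/8=1/2$.

The other blocks carry no information about $\omega$. By the two-point bound, every estimator of $f_n^\natural$ on a block has Bayes squared error at least $h^2$. Apply this to $\frac1M\sum_m\hat P_{mn}$. Jensen's inequality and (6) give $2K\,\mathbb E\,\mathrm{Err}\ge(bL/N)h^2$. ∎

If $\mathcal H$ shatters $L+1$ points, all these patterns are realizable in $\mathcal H$. Give each block its own shattered point as descriptor, and give the last point to the remaining items.

**Fact 2.2 and infinite VC dimension.** Take $a=M$, $b=1$ and $L=\lfloor\beta'N\rfloor$. Then $s=q=1$, and the bound is a positive constant.

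**Theorem 3.4(b).** First take $a=b=1$ and $L=\lfloor\beta'N\rfloor$. The only admissible union of rectangles is empty, and the bound is $c\min\{1,N/S\}$. Next take $a=M$, $L=\min\{d-1,\lfloor\beta'N\rfloor\}$ and $b=\lfloor\beta'N/L\rfloor$. The bound is $c\min\{1,Md/S\}/\log^2(2M)$. The larger of the two proves the claim.

**Theorem 3.6.** Take $a=\lceil r\rceil$, $b=1$ and $L=\lfloor\beta'a^{-1/d}N\rfloor$. As $a^{-1/d}N\ge\sqrt N$, we have $L\ge1$ for $N\ge N_0$. Each pattern has at most $a$ distinct rows, all of size at most $a^{-1/d}N$. One ball covers them if $\epsilon\ge a^{-1/d}$, and $a\le\epsilon^{-d}$ balls cover them otherwise. So the covering dimension is at most $d$. Since $ps\le2$ and $q\le C\log r$, the bound is $cr^{-1/d}/\log^2r$.

### D.3 Necessity of the budgets

Suppose that $\mathsf D(\theta,\theta')=0$. Set $g_{mn}=P_{mn}$ where $Z_{mn}=0$, and $g_{mn}=P'_{mn}$ elsewhere. Both explanations are valid for these label distributions. By (6), the minimax error is at least

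$$\frac1{8KMN}\sum_{m,n}\|P_{mn}-P'_{mn}\|^2. \tag{8}$$

Let $M=N$ be a large multiple of $4J$, and let $Q=\frac12(I_K+\mathbf 1\mathbf 1^\top/K)$. Unless specified, both explanations use $A_m=I_K$ and $F^0$. If (3) fails, one of the following cases applies.

- **$\alpha\ge1/2$.** In $\theta'$, shift $\lfloor\beta'N\rfloor$ non-anchor items by $c_0v$. On these items, $Z$ marks one half of the annotators and $Z'$ marks the other half.
- **$\beta\ge1/2$.** In $\theta'$, give $\lfloor\alpha M\rfloor$ annotators the matrix $Q$. For these annotators, $Z$ marks one half of the items and $Z'$ marks the other half.
- **$\alpha,\beta\ge1/4$.** Divide the annotators and the items into four consecutive equal groups. In $\theta$, annotator groups 3 and 4 use $Q$. In $\theta'$, item groups 3 and 4 have posteriors $Qf_n^0$. The predictions can differ only on group pairs $(i,j)$ with exactly one index in $\{3,4\}$. Mark such a pair in $Z$ if $i+j$ is even, and in $Z'$ otherwise. Each pattern marks exactly a quarter of every row and column.

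In each case $\mathsf D(\theta,\theta')=0$, the quantity (8) is bounded below, and four shattered points realize both patterns.

Assumption 2.1 holds for small $\sigma,\lambda,\pi$ by Section D.1 and $\sigma_{\min}(Q)=1/2$. For $\theta'$ in the last case, the first half of the items supplies the anchors. Part b holds there because any $\gamma N$ items include $\gamma N/2$ from one half. This completes the proof of Theorem 3.3(b). ∎

## E Proof of Theorem 3.5

Let $s_{mn}=\langle P^\natural_{mn},P^\natural_{mn}-\hat y_{mn}\rangle-\kappa/2$. Its mean is at least $\kappa/2$ on difficult cells and equals $-\kappa/2$ on nominal cells. Replacing $P^\natural$ by $\hat P$ changes it by at most

$$3\|\hat P_{mn}-P^\natural_{mn}\|\le\frac\kappa4+\frac9\kappa\|\hat P_{mn}-P^\natural_{mn}\|^2 .$$

Let $Z'$ be the pattern of the regions $\hat B_m$. Their optimality implies

$$0\le\sum_{\mathcal S}\Big[(Z'_{mn}-Z^\natural_{mn})s_{mn}+\frac\kappa4|Z'_{mn}-Z^\natural_{mn}|\Big]+\frac9\kappa\sum_{\mathcal S}\|\hat P_{mn}-P^\natural_{mn}\|^2. \tag{9}$$

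Consider a fixed pattern $Z'$ that differs from $Z^\natural$ on a fraction $z$ of the cells. The first sum has mean at most $-\kappa Sz/4$, bounded terms, and variance at most $CSz$. By Sauer's lemma there are at most $(N+1)^{Md}$ patterns. With probability at least $1-\delta/3$, the first sum is therefore at most $-\kappa Sz/8+CS\eta/\kappa$ for all of them.

Bernstein's inequality and a union bound over $\Theta_{12\epsilon}$ also give, with probability at least $1-\delta/3$,

$$\sum_{\mathcal S}\|\hat P_{mn}-P^\natural_{mn}\|^2\le2p\sum_{m,n}\|\hat P_{mn}-P^\natural_{mn}\|^2+CS\eta .$$

By Theorem 3.4(a) and (6), the right side is at most $CS\eta$ with probability at least $1-\delta/3$. Substitution in (9) gives $z\le C\eta/\kappa^2$.

For new samples, we use the relative deviation inequality [23, Theorem 5.1]. For a class with growth function $\mathbb S$ and empirical measure $\mathcal D_N$, it implies that, with probability at least $1-\delta$, all sets $E$ in the class satisfy

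$$\mathcal D(E)\le2\mathcal D_N(E)+4\log(4\mathbb S(2N)/\delta)/N .$$

Symmetric differences of members of $\mathcal H$ have $\mathbb S(2N)\le(2N+1)^{2d}$. Since $d/N\le Md/S$, the second claim follows. ∎

## F Proof of Theorem 3.7

Set $\epsilon=(C_1\log N/r)^{1/(d+4)}$ for a large constant $C_1$. We may assume $\epsilon<1$. Note that $\epsilon\ge1/N$.

### F.1 Denoising the nominal cells

We treat each of the $K$ label coordinates separately. Let $G,P,Y$ be the $M\times N$ matrices holding that coordinate of $g_{mn}$, $P^\natural_{mn}$ and $\hat y_{mn}$. Then $\operatorname{rank}P\le K$.

In this subsection, $\langle X,V\rangle=\frac1{MN}\sum X_{mn}V_{mn}$, and $\|\cdot\|$ is the corresponding norm. Put $\ell=K\lfloor(30/\epsilon)^d\rfloor$, $T=\lfloor\epsilon^{-2}\rfloor+1$, and

$$\|X\|_{(\ell)}=\max\{\langle X,V\rangle:\operatorname{rank}V\le\ell,\ \|V\|\le1\}\le\sqrt{\frac\ell{MN}}\,\|X\|_{\rm op}.$$

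A truncated SVD provides a maximizer.

**The algorithm.** Give every cell an independent uniform index $\iota\in[2T]$. Start from $X_1=0$. In round $t\le T$, put $p_t=p/(2T-t+1)$ and

$$\hat R_t=p_t^{-1}\,\mathbb 1[\text{observed and }\iota=t]\circ(Y-X_t).$$

Stop if $\|H\circ\hat R_t\|_{(\ell)}\le2\epsilon$ for both $H=\mathbf 1\mathbf 1^\top$ and $H=X_t$. Otherwise take a violating $H$ and its maximizer $V$. Obtain $X_{t+1}$ by clipping the entries of $X_t+\epsilon H\circ V$ to $[0,1]$. Output the last iterate.

**Concentration.** Let $R_t=\mathbb 1[\iota\ge t]\circ(G-X_t)$. Condition on which cells have each index below $t$ and on the data of those cells. The entries of $H\circ(\hat R_t-R_t)$ are then independent and centered. They are bounded by $2/p_t$ and have variance at most $1/p_t$.

Consider any $M\times N$ matrix, $M\le N$, with independent centered entries bounded by $b$ and of variance at most $v$. By the matrix Bernstein inequality [24], its operator norm exceeds $\sqrt{2Nvu}+2bu/3$ with probability at most $2Ne^{-u}$. Take $u=\log(2N^3)$ and use $p_t\ge p/(2T)$. With probability at least $1-N^{-2}$,

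$$\|H\circ(\hat R_t-R_t)\|_{(\ell)}\le C\Big(\sqrt{\frac{\ell T\log N}r}+\frac{\sqrt\ell\,T\log N}r\Big)\le\epsilon,$$

where the last step holds for large $C_1$. Assume these events in all rounds.

**Termination.** An update satisfies $\langle R_t,H\circ V\rangle>\epsilon$ and $\|H\circ V\|\le1$. Neither clipping nor removing the cells of index $t$ increases the residual. Hence $\|R_{t+1}\|^2\le\|R_t\|^2-\epsilon^2$. As $\|R_1\|\le1$, the algorithm stops in some round $t\le T$. At that point,

$$\|R_t\|_{(\ell)}\le3\epsilon,\qquad\|X_t\circ R_t\|_{(\ell)}\le3\epsilon .$$

**Accuracy.** Let $U=\mathbf 1\mathbf 1^\top-Z^\natural$. There is a binary matrix $U_0$ with at most $(30/\epsilon)^d$ distinct rows that differs from $U$ on at most $\epsilon MN$ cells. Both $U_0$ and $U_0\circ P$ have rank at most $\ell$ and norm at most one. Therefore

$$\langle R_t,U_0\circ(P-X_t)\rangle=\langle R_t,U_0\circ P\rangle-\langle X_t\circ R_t,U_0\rangle\le6\epsilon .$$

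Replacing $U_0$ by $U$ changes the left side by at most $\epsilon$. Since $G=P$ on the nominal cells,

$$\|\mathbb 1[\iota\ge t]\circ U\circ(P-X_t)\|^2\le7\epsilon .$$

Use this output on the cells with $\iota>T$. Repeat the procedure with the indices reversed to handle the other cells. Assembling all coordinates gives vectors $\tilde g_{mn}$ with

$$\frac1{MN}\sum_{Z^\natural_{mn}=0}\|\tilde g_{mn}-P^\natural_{mn}\|^2\le14K\epsilon. \tag{10}$$

Since $T\le r\le N$, the total failure probability is at most $4KT/N^2\le4K\epsilon$.

### F.2 Factoring the denoised matrix

Assume (10). Let $\Delta'$ be the probability vectors whose entries are multiples of $1/\lceil2KN/\sigma\rceil$. Let $\mathcal A'$ be the matrices with columns in $\Delta'$ and smallest singular value at least $\sigma/2$. Both sets have polynomial size.

Rounding the truth gives $A_m^\circ\in\mathcal A'$ and $f_n^\circ\in\Delta'$, each within distance $\sigma/(2N)$ of the original. Hence the numbers

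$$z_{mn}=(1-Z^\natural_{mn})\|\tilde g_{mn}-A_m^\circ f_n^\circ\|^2$$

have average at most $C\epsilon$.

Given $j$ squared residuals $\|b_i-\psi_i(\vartheta)\|^2$, an *$h$-trimmed fit* $\hat\vartheta$ minimizes the sum of the $h$ smallest over a finite grid. Let $\vartheta^\circ$ be a grid point and let $\Gamma$ be a set of at least $h$ indices. The intersection $\mathcal J$ of $\Gamma$ with the retained indices satisfies

$$|\mathcal J|\ge2h-j,\qquad\sum_{\mathcal J}\|\psi_i(\hat\vartheta)-\psi_i(\vartheta^\circ)\|^2\le4\sum_\Gamma\|b_i-\psi_i(\vartheta^\circ)\|^2. \tag{11}$$

This follows from optimality and the triangle inequality.

Put $\omega=(1-2\beta-\gamma)/2$, which is positive by (3) and (4). Fix an odd constant $t$ with $\exp(-2t(1/2-\alpha)^2)\le\omega/3$. For every committee $(m_1,\dots,m_t)\in[M]^t$ and every guess of its $t$ matrices from $\mathcal A'$, form one candidate as follows.

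1. For each $n$, fit $f_n^{(0)}\in\Delta'$ to the committee's vectors $\tilde g_{m_in}$ using the guessed matrices. Retain $(t+1)/2$ residuals.
2. For each $m$, fit $\hat A_m\in\mathcal A'$ using the residuals $\|\tilde g_{mn}-Af_n^{(0)}\|^2$. Retain $\lceil(1+\gamma)N/2\rceil$ of them.
3. For each $n$, fit $\hat f_n\in\Delta'$ using the residuals $\|\tilde g_{mn}-\hat A_mf\|^2$. Retain $\lceil(1-\alpha)M\rceil$ of them.

**One candidate is accurate.** Let $\Gamma$ be the set of items on which a majority of the committee is nominal. For a uniformly random committee, Hoeffding's inequality gives $\mathbb E|\Gamma^c|\le\omega N/3$. By Markov's inequality, some committee satisfies both $|\Gamma^c|\le\omega N$ and $\sum_{i,n}z_{m_in}\le CN\epsilon$. Consider this committee with the guess $(A^\circ_{m_i})_i$.

In Step 1, for $n\in\Gamma$, the set $\mathcal J$ in (11) is nonempty. The singular value bound gives $\|f_n^{(0)}-f_n^\circ\|^2\le C\sum_iz_{m_in}$. Thus

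$$\sum_{n\in\Gamma}\|f_n^{(0)}-f_n^\natural\|^2\le CN\epsilon. \tag{12}$$

In Step 2, at least $(1-\beta-\omega)N=(1+\gamma)N/2$ items of $\Gamma$ are nominal for annotator $m$. By (11) and (12), some $\mathcal J\subseteq\Gamma$ with $|\mathcal J|\ge\gamma N$ satisfies

$$\sum_{\mathcal J}\|(\hat A_m-A_m^\circ)f_n^\natural\|^2\le C\sum_nz_{mn}+CN\epsilon .$$

Assumption 2.1.b yields $\frac1M\sum_m\|\hat A_m-A_m^\circ\|_F^2\le C\epsilon$.

In Step 3, apply (11) to the annotators who are nominal on item $n$. Then $|\mathcal J|\ge(1-2\alpha)M$, and so

$$\|\hat f_n-f_n^\circ\|^2\le\frac CM\sum_m\big(z_{mn}+\|\hat A_m-A_m^\circ\|_F^2\big).$$

This candidate therefore has error at most $C\epsilon$, with the identity permutation.

**Selecting a candidate.** Output the candidate that minimizes

$$\Phi(A,F)=\Psi(F)+\min_{Z\text{ admissible}}\frac1{MN}\sum_{Z_{mn}=0}\|\tilde g_{mn}-A_mf_n\|^2 .$$

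The first term is computed by sorting. The second is a maximum-weight bipartite matching problem with degree bounds, which is solvable in polynomial time. The number of candidates is polynomial too.

The accurate candidate has $\Phi\le C\epsilon$, as seen by taking $Z=Z^\natural$. The output therefore also has $\Phi\le C\epsilon$. With its minimizing pattern, it forms an explanation $\theta'$. By (10),

$$\mathsf D(\theta',\theta^\natural)+\Psi(F')\le C\epsilon .$$

Lemma 3.2 gives $\mathrm{Err}\le C\epsilon$. The failure event of Section F.1 adds at most $C\epsilon$ to the expectation. ∎
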